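\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Communicating entity references in arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A sender and a receiver hold views of a labelled graph on $N$ entities, but name the entities differently. Earlier analyses of the cost of referring to entities assume that the graph is random. We let the sender's graph be arbitrary. The receiver's is a renamed copy whose entries have passed independently through a fixed finite channel, in which no label looks like a mixture of the others. We show that one message of $N(\log N)^{O(1)}$ bits lets the receiver compute, with expected total variation error $O(N^{-4})$, the posterior distribution of the renaming that he would obtain from the sender's entire graph. The length is optimal in the worst case up to logarithmic factors, even if only one entity is to be identified. The result concerns communication only: our encoder and decoder are not computationally efficient.
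\end{abstract}

\section{Introduction}

Two databases that cover the same people, places or products seldom use the same identifiers. Before one can use a statement made by the other, each identifier has to be matched to the right entity. Often the only evidence for the match is the way the entities are related to each other.

Guha \cite{guha} cast this as a problem of communication. For graphs produced by an ergodic source, he argued that the overhead of using descriptions in place of names does not depend on the entropy of the graph. A rich graph gives every entity a short description. A poor graph needs long descriptions, but these compress well.

Real graphs mix rich and poor regions, and contain near duplicates and approximate symmetries. Guha and Gupta \cite{gg} ask for results that do not assume ergodicity. They also ask what can be done when the sender is unsure of what the receiver knows. For an arbitrary graph on $N$ nodes the safe course is to send the whole graph, which costs on the order of $N$ bits per name. We know of no better earlier bound. We show that, under independent noise, $(\log N)^{O(1)}$ bits per name do just as well.

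\subsection{Problem Model}

The sender holds a graph. The receiver holds a noisy copy in which the nodes have been renamed. In an arbitrary graph some references cannot be resolved at all, and others only with some probability, so we cannot demand that the receiver always be right. We demand instead that he do as well as if he had been sent the whole graph. He should be able to say which matches are certain, which are doubtful, and at what odds.

\subsection{Summary of Results}

The following statements hold under the assumptions of Section \ref{sec:assume}. The main ones are that both parties see the same entities, that the noise is independent across the entries of the adjacency matrix, and that no label looks to the receiver like a mixture of other labels.

\begin{enumerate}
\item For every graph, a one-way message of $(\log N)^{O(1)}$ bits per unshared name preserves the posterior distribution of the renaming, up to an inverse polynomial error (Theorem \ref{thm:main}). So the cancellation observed in \cite{guha} survives without any assumption on the graph, if we average over the names and allow logarithmic factors.

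\item The same message serves many receivers. They may know different additional names, hold different priors, and have better views than the sender planned for. Each obtains his own posterior.

\item The averaging cannot be avoided. For some graphs, a single reference needs $N/\ln^7N$ bits, although the whole graph would identify every node (Theorem \ref{thm:lower}).
\end{enumerate}

The upper bound is proved for any group $\Gamma$ permuting $n$ positions, with a message of $\log|\Gamma|\,(\log n)^{O(1)}$ bits. It therefore also covers relations of any fixed arity, and the alignment of strings under cyclic shifts.

\section{Outline of paper}

Sections 3 and 4 give the model and earlier work. Section 5 describes what the receiver knows part way through the message. Section 6 develops two kinds of description. One tells the receiver that certain entries are equal, without giving their labels. The other gives the labels of a few entries. A minimax argument shows that the errors which the first kind does not make harmless can be detected by the second. Section 7 alternates the two to prove the upper bound, and then proves the lower bound.

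\section{Communication model}

\begin{enumerate}
\item A \emph{world} is a function $x:\Omega\to\Sigma$, where $\Omega$ is a set of $n$ \emph{cells} and $\Sigma$ is a set of labels. For a graph, the cells are the $\binom N2$ pairs of nodes, and the absence of an arc is one of the labels. The sender knows $x$.

\item The possible \emph{renamings} form a group $\Gamma$ of permutations of $\Omega$, known to both parties. For a graph, $\Gamma$ is induced by the permutations of the nodes whose names are not shared. We assume $|\Gamma|\ge2$ and put $L=\ln|\Gamma|$.

\item The true renaming $g\in\Gamma$ is known to neither party. The receiver sees $y$, where $y(g(i))$ is drawn from $W(\cdot\mid x(i))$, independently for each cell $i$.

\item The sender transmits one message, a function of $x$. The receiver has a prior on $g$. His aim is to output the posterior distribution of $g$ given $x$ and $y$.
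\end{enumerate}

\subsection{Simplifying Assumptions}\label{sec:assume}

As the model makes explicit, both parties see the same entities, and the receiver's view is obtained from the sender's by independent noise. We place no limit on computation. The channel $W$ is fixed, its alphabets are finite, and $|\Sigma|\ge2$.

We also assume that $W$ is \emph{separating}: no distribution $W(\cdot\mid a)$ is a convex combination of the others. With two labels, this says only that the output depends on the input. By the separating hyperplane theorem, there are a constant $B\ge1$ and functions $f_a$ from the output alphabet to $[-B,B]$ such that
\begin{equation}\label{eq:sep}
\E_{W(\cdot\mid a)}f_a=0,\qquad \E_{W(\cdot\mid a')}f_a\ge1\quad\text{for }a'\ne a .
\end{equation}

Implied constants may depend on $W$. We write $\tO(L)$ for $O(L\ln^{\beta}n)$ with an absolute constant $\beta$. We take $n$ large, since otherwise the sender can transmit $x$.

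\subsection{Examples}

\begin{enumerate}
\item In a uniformly random graph, the arcs to $O(\log N)$ shared landmarks identify each node. A few facts per entity are enough.

\item In a disjoint union of cliques, no facts distinguish two nodes of one clique. But the whole graph can be written in $O(N\log N)$ bits.

\item Take two disjoint copies of a random graph, and change $\ln^2N$ cells in one of them. The whole graph lets the receiver tell the copies apart. A random sample of about $N$ cells almost certainly misses every changed cell. Adding those cells to the sample and counting agreements also fails: the two alignments are scored on different cells of $y$, and noise of order $\sqrt N$ hides the signal. What helps is to know that the other corresponding cells of the two copies are equal, whatever their labels. One permutation conveys this.
\end{enumerate}

A general graph can combine these features at many scales, with symmetries that hold only approximately.

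\section{Related Work}

\begin{itemize}
\item {\bf Reference by description}: The model and the question of overhead come from \cite{guha,gg}. Those papers use subgraphs as descriptions and assume a stochastic source. We allow arbitrary messages and arbitrary graphs.

\item {\bf Graph alignment}: The conditions under which correlated random graphs can be aligned have been studied in depth \cite{pg,ck,wxy}, recently also for inhomogeneous models \cite{vassaux}. There both graphs are available in one place. Mitzenmacher and Morgan \cite{mm} study the communication needed to reconcile unlabelled graphs that differ in a limited number of edges. Vippathalla, Badiu and Coon \cite{vbc} determine the rate needed to reproduce a random graph at a receiver who has a correlated unlabelled one. Under constant noise this takes $\Theta(N^2)$ bits. Our receiver wants only the correspondence.

\item {\bf Sparsification}: Cuts \cite{bk}, sums of norms \cite{jlls}, linear and group codes \cite{kps,bg} and Cayley graphs \cite{bklm} can all be approximated by few weighted terms. These results preserve a function up to a factor $1\pm\epsilon$. Our problem has two further difficulties. The receiver does not know where the retained cells lie in his view, and a posterior is sensitive to additive errors in the log likelihood. For shifts of a string without noise, Vishkin's deterministic sampling \cite{vishkin} is an early example of a few positions standing in for a whole pattern.

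\item {\bf Methods}: Lemma \ref{lem:net} adapts to groups the translation argument used to prove the dual Sudakov inequality \cite{lt}. Its multipliers play the part of Lewis weights, and the decomposition by scale in Lemma \ref{lem:layers} follows Bourgain, Lindenstrauss and Milman \cite{blm}. Lemma \ref{lem:tie} uses the entropy method for random walks, as in \cite{bdky}. The minimax over capped weights in Lemma \ref{lem:cert} is familiar from the hard-core lemma \cite{imp}. The lower bound is a truncated second moment computation.
\end{itemize}

\section{Shared knowledge}

The message is read in stages. After each stage the parties share some knowledge of the graph and some knowledge of how well the names can be matched.

\subsection{Shared knowledge of the graph}

Knowledge of the graph is a \emph{candidate set} $\X\subseteq\Sigma^\Omega$. The sender will make sure that it contains $x$. A cell is \emph{known} if all candidates agree on it. Cells $i$ and $j$ are \emph{tied} if $\xi(i)=\xi(j)$ for every $\xi\in\X$. A cell tied to a known cell is known. The unknown cells thus fall into \emph{classes} of tied cells. If $\xi$ is constant on a set $C$, we write $\xi(C)$ for its label there. To \emph{reveal} such a set, the sender names one of its cells and gives its label, in $O(\ln n)$ bits.

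For $h\in\Gamma$ and $C\subseteq\Omega$, let $d_C(h)=|h(C)\setminus C|$. This is the number of cells that $h$ moves out of $C$, and also the number that it moves in. We have
\[
d_C(h^{-1})=d_C(h),\qquad d_C(hh')\le d_C(h)+d_C(h'),
\]
and $|h(C)\setminus h'(C)|=d_C(h'^{-1}h)$. The \emph{leak} of $h$ is
\[
D_\X(h)=\sum_{\text{classes }C}d_C(h)=\#\{\text{unknown } i: h(i)\text{ is not tied to }i\}.
\]
Shrinking $\X$ cannot increase the leak. For $\X=\emptyset$ the leak is zero. When $x$ is constant on $C$, we also count the \emph{mismatches}
\[
\phi_C(h)=\#\{j\in h(C):x(j)\ne x(C)\}\le d_C(h).
\]

\subsection{Sharing Names}

An \emph{estimator} is a randomized rule that maps $y$ to a guess $\hat g\in\Gamma$. Its \emph{error} is $h=g^{-1}\hat g$. All our estimators are equivariant: renaming $y$ renames the distribution of $\hat g$ in the same way. So the distribution of the error does not depend on $g$, and the sender can compute it from $x$.

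A \emph{budgeted family} $(\Pc,c)$ is a family of disjoint nonempty sets of cells, with budgets $c(C)\in[n^{-6},n]$. A distribution $\nu$ on $\Gamma$ \emph{respects} it if $\E_\nu d_C\le c(C)$ for all $C\in\Pc$. Our goal is an estimator whose error respects budgets, on the classes, that add up to almost nothing.

\section{Descriptions}

\subsection{Entropy of renamings}

We first show that a renaming which moves each set only rarely is cheap to describe. Fix a budgeted family $(\Pc,c)$. A \emph{price} is a function $\ell=\sum_C\lambda_Cd_C$ with all $\lambda_C\ge0$. Its \emph{weight} is $\sum_C\lambda_Cc(C)$, which bounds $\E_\nu\ell$ whenever $\nu$ respects the budgets. The objects in the next two lemmas depend only on $\Gamma$, $\Pc$, $c$ and the stated parameter, so both parties can construct them.

\begin{lemma}\label{lem:net}
For every $\tau>0$ there are a price $\ell_\tau$ of weight $O(L\ln n/\tau)$ and a map $q_\tau:\Gamma\to\Gamma$ such that $d_C(q_\tau(h)^{-1}h)\le8\tau c(C)$ for all $h$ and $C$. On the set $\{h:\ell_\tau(h)\le u\}$, the map $q_\tau$ takes at most $e^u$ values, and it takes only the value $\id$ if $u<1$.
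\end{lemma}

\begin{proof}
Let $U$ have maximum entropy among the distributions on $\Gamma$ with $\E_Ud_C\le\tau c(C)$ for all $C$. A distribution of full support concentrated near $\id$ satisfies these constraints strictly. So Lagrange duality gives $U(h)=e^{-\lambda(h)}/Z$, where $\lambda=\sum_C\lambda_Cd_C$ is a price and $\lambda_C>0$ only for tight constraints. Since $\lambda(\id)=0$, we have $Z\ge1$. Hence
\[
L\ge H(U)=\E_U\lambda+\ln Z\ge\tau\sum_C\lambda_Cc(C).
\]
Put $k=\lceil8\ln4n\rceil$ and $\ell_\tau=k\lambda$. This price has the stated weight.

Let $\mathcal A\subseteq\Gamma^k$ consist of the tuples in which, for every $C$, more than half of the entries $v$ have $d_C(v)\le4\tau c(C)$. The inequalities of Markov and Hoeffding give $U^k(\mathcal A)\ge1-ne^{-k/8}\ge3/4$. Let $h\mathcal A$ be obtained by multiplying every entry on the left by $h$. Subadditivity gives $U(hv)\ge e^{-\lambda(h)}U(v)$, so
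\[
U^k(h\mathcal A)\ge\tfrac34e^{-\ell_\tau(h)}.
\]
Call $h$ and $h'$ close if $d_C(h'^{-1}h)\le8\tau c(C)$ for all $C$. If $h\mathcal A$ meets $h'\mathcal A$, they are close. Indeed, for each $C$ some coordinate gives $hv=h'v'$ with both $d_C(v)$ and $d_C(v')$ at most $4\tau c(C)$.

Go through $\Gamma$ in nondecreasing order of price, starting at $\id$. Keep an element if it is not close to one already kept. Let $q_\tau(h)$ be the first kept element close to $h$, so that $\ell_\tau(q_\tau(h))\le\ell_\tau(h)$. The translates of $\mathcal A$ by kept elements are disjoint. Thus $e^{-\ell_\tau}$ sums to at most $4/3$ over the kept elements, and to at most $1/3$ over those other than $\id$. The latter all have price greater than $1$. For $u\ge1$, at most $1+e^u/3\le e^u$ kept elements have price at most $u$. \qed
\end{proof}

A \emph{scale} is a power of two in $[1/(4n),2n^7]$. There are $O(\ln n)$ scales. A \emph{layer} is a subfamily $J\subseteq\Pc$ together with disjoint sets $E_C\subseteq\Omega$, for $C\in J$, with $|E_C|=|C|$.

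\begin{lemma}\label{lem:layers}
Let $0<\eta\le1/3$. There are a price $\ell$ of weight $O(L\ln^2n/\eta)$, and a layer $(J_t(h),(E_C))$ for each $h\in\Gamma$ and each scale $t$, with the following properties.
\begin{enumerate}
\item Each $C$ lies in at most one $J_t(h)$. If it lies in none, then $h(C)=C$.
\item For $C\in J_t(h)$ we have $tc(C)\le|E_C\setminus C|\le3tc(C)$ and $|E_C\setminus h(C)|\le\eta|E_C\setminus C|$.
\item If $\ell(h)<t$, then $J_t(h)$ is empty. The elements with $\ell(h)\le ut$ have at most $e^u$ different layers at scale $t$. There are $e^{O(L\ln n)}$ layers in all.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $h_t=q_{\eta t/8}(h)$ and $\ell=\sum_t2t\,\ell_{\eta t/8}$. Then $|h_t(C)\setminus h(C)|\le\eta tc(C)$. Assign $C$ to the largest scale $t$ with $d_C(h_t)\ge tc(C)$, if there is one, and let $E_C=h_t(C)$.

If there is none, the smallest scale $t$ gives $d_C(h)<(1+\eta)tn<1$. This proves the first property. If $C$ is assigned to a scale $t$ below the largest, then $d_C(h_{2t})<2tc(C)$, and so $d_C(h_t)\le(2+3\eta)tc(C)$. At the largest scale, $d_C(h_t)\le n\le tc(C)$. This proves the second.

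The layer at scale $t$ is determined by the elements $h_{t'}$ with $t'\ge t$, which gives the total count. If $\ell(h)\le ut$, then $h_{t'}$ has at most $e^{ut/(2t')}$ possible values, and the product of these bounds is at most $e^u$. If $\ell(h)<t$, then $h_t=\id$ and the layer is empty. \qed
\end{proof}

\subsection{Describing a distribution of errors}

Suppose $\nu$ respects $(\Pc,c)$. The \emph{step} from $C$ is a random cell. It equals a given $j\notin C$ with probability $\Pr_{h\sim\nu}[j\in h(C)]/c(C)$, and otherwise it is the first cell of $C$. The sender can transmit a step from every set at once, however much the budgets differ.

\begin{lemma}\label{lem:point}
Let $\nu$ respect $(\Pc,c)$ and let $0<\gamma<1$. There is a random map $\sigma:\Pc\to\Omega$ such that each $\sigma(C)$ is within total variation distance $\gamma$ of the step from $C$. Every outcome of $\sigma$ can be sent in $O(L\ln^3n/\gamma^4)$ bits to a receiver who does not know $\nu$.
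\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:layers} with $\eta=\gamma/12$, and put $m=6/\eta^2$. For each scale $t$, draw $n_t=\lceil mt\rceil$ independent elements from $\nu$ and take their layers at that scale. For each such layer and each $C$ in it, give mass $1/(n_tc(C))$ to every cell of $E_C\setminus C$. Let $F_C$ be the resulting measure for $C$.

The second property of layers gives $|E_C\setminus C|\le2d_C(h)$, and hence $|E_C\triangle h(C)|\le4\eta d_C(h)$. So $\E F_C$ is within $4\eta$, in $\ell_1$ norm, of the law of the step restricted to cells outside $C$. The total mass $|F_C|$ is a sum of independent terms in $[0,3/m]$, with mean at most $1+4\eta\le2$. Its variance is at most $6/m=\eta^2$, so $\E(|F_C|-1)_+\le5\eta$.

Scale $F_C$ down to mass $1$ if it is larger. Draw $\sigma(C)$ from it, giving any missing mass to the first cell of $C$. Only the marginals matter, so we make all these draws by inverting the distribution functions at one common random point. Restricting this point to a grid of size $\lceil n/\eta\rceil$ adds an error of at most $\eta$.

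The sender transmits the grid point and the nonempty layers. If $mt<1$, there is one layer at scale $t$, and it costs $O(L\ln n)$ bits. Otherwise $n_t\le2mt$. A nonempty layer is then specified by $u=\lceil\ell(h)/t\rceil\le2\ell(h)/t$ and one of at most $e^u$ choices, which takes $O(\ell(h)/t)$ bits. The expected total over all scales is $O(L\ln^3n/\eta^3)$. If the length exceeds $1/\eta$ times its mean, she sends a fixed default map instead. The errors add up to at most $11\eta<\gamma$. \qed
\end{proof}

\subsection{Descriptions that tie cells}

If a random renaming rarely causes a mismatch in any set, a few maps from Lemma \ref{lem:point} let the receiver deduce many ties. These ties are exact, although the symmetry behind them is approximate.

\begin{lemma}\label{lem:tie}
Let $x\in\X$. Let $(\Pc,c)$ be a budgeted family, of total budget at most $V$, that partitions the unknown cells and refines the classes. Let $T\ge64$ be an integer, put $\gamma=T^{-2}$, and suppose that
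\[
\E_\nu d_C\le c(C),\qquad\E_\nu\phi_C\le\gamma c(C)\qquad\text{for all }C\in\Pc .
\]
Then a message of $L(T\ln n)^{O(1)}$ bits determines a set $\X'$ with $x\in\X'\subseteq\X$ and $\E_\nu D_{\X'}=O(V\ln n/T)$.
\end{lemma}

\begin{proof}
Call the members of $\Pc$ blocks. Draw $T$ batches of $m=\lceil\gamma^{-2}\ln(2nT)\rceil$ maps, all independently, from Lemma \ref{lem:point}. Let $\X'$ consist of those $\xi\in\X$ such that, for every block $C$ and every batch, at most $3\gamma m$ maps in the batch have $\xi(\sigma(C))\ne\xi(C)$. Define $\X^+$ in the same way with $4\gamma m$. For $\xi=x$, each map has this defect at $C$ with probability at most $2\gamma$. By Hoeffding's inequality, $x\in\X'$ with probability at least $3/4$. It suffices to bound the mean of $\E_\nu D_{\X'}$ over the maps. Markov's inequality then gives a choice of maps for which both conclusions hold, and the sender transmits it.

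\smallskip\noindent\emph{Reduction to the sampled maps.}
Say that a pair $(C,j)$ leaks for a candidate set if, for that set, $C$ is unknown and $j$ is not tied to $C$. With a fresh map $\sigma$, the mean we want is at most
\[
\gamma V+\sum_Cc(C)\Pr[(C,\sigma(C))\text{ leaks for }\X'].
\]
Fix any batch $t$, and substitute $\sigma$ for a random member of it. This leaves the distribution of the batches unchanged. Since $\gamma m\ge1$, the old $\X'$ is contained in the new $\X^+$. So it suffices to bound, for one $t$ of our choice,
\begin{equation}\label{eq:sampled}
\sum_Cc(C)\Pr[(C,\sigma_t(C))\text{ leaks for }\X^+],
\end{equation}
where $\sigma_t$ is a uniformly random member of batch $t$.

\smallskip\noindent\emph{A Markov chain.}
The states are the blocks and one state $*$, which stands for the set $K$ of cells known for $\X$. From a block, the chain $M$ takes a step and moves to the state containing the cell reached. From $*$, it moves to $C$ with probability $\E_\nu|h(K)\cap C|/V$, and otherwise stays. These probabilities sum to at most $1$, since $|h(K)\cap C|\le d_C(h)$. A permutation moves as many cells into a set as out of it. So the distribution $\pi$ that is proportional to $c(C)$ on blocks and to $V$ on $*$ is stationary.

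Let $M_t$ be the same chain, with the step from $C$ replaced by the value at $C$ of a random map from batch $t$. Put $P_t=M_tM_{t-1}\cdots M_1$, so that $M_t$ is used first, and let $P_0$ be the identity. Let $X_0\sim\pi$ and let $H_t$ be the expected entropy of $P_t(X_0,\cdot)$. Since $H_0=0$ and $H_T\le\ln(n+1)$, we can fix $t$ with $H_t-H_{t-1}\le\ln(n+1)/T$.

Draw $X_1$ from $M_t(X_0,\cdot)$. It is independent of $P_{t-1}$, and its law is within $\gamma$ of $\pi$. As $P_t(X_0,\cdot)$ is the average of $P_{t-1}(X_1,\cdot)$ over this draw,
\[
\E\,\mathrm{KL}\big(P_{t-1}(X_1,\cdot)\,\|\,P_t(X_0,\cdot)\big)\le H_t-H_{t-1}+\gamma\ln(n+1)\le\frac{2\ln(n+1)}T .
\]
Call the first move \emph{abrupt} if these two distributions are more than $1/2$ apart in total variation. By Pinsker's inequality, this has probability at most $4\ln(n+1)/T$.

\smallskip\noindent\emph{Deducing ties.}
Fix the maps and put $\epsilon=4\gamma T\le1/16$. Fix $\xi\in\X^+$, and start a walk of at most $T$ moves at a block. With probability at least $1-\epsilon$, every cell reached, up to and including the first visit to $K$, has the same label under $\xi$ as the starting block.

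Let $\alpha(C)$ be the probability that the walk $M_t,\dots,M_1$ from $C$ visits $*$. Suppose $\alpha(C)>2\epsilon$. For any two members of $\X^+$, some trajectory reaches $K$ without changing label under either. They agree on $K$, so they agree on $C$. Thus $C$ is known for $\X^+$ and nothing leaks from it.

Suppose instead that $X_0=C$ with $\alpha(C)\le2\epsilon$. Except with probability $16\epsilon$, the state $X_1$ is a block from which the remaining walk visits $*$ with probability at most $1/8$. If the first move then leaks, some $\xi\in\X^+$ has $\xi(X_1)\ne\xi(C)$. The blocks with label $\xi(C)$ have mass at least $1-3\epsilon$ under $P_t(C,\cdot)$, and at most $1/8+\epsilon$ under $P_{t-1}(X_1,\cdot)$. So the move is abrupt.

Since $c(C)\le2V\pi(C)$, the sum (\ref{eq:sampled}) is at most $2V(64+4\ln(n+1))/T$. \qed
\end{proof}

From now on $\delta=1/2000$. We fix $T=O(\ln n)$ so large that the bound in Lemma \ref{lem:tie} is at most $\delta V$, and put $\gamma=T^{-2}$. In the next two lemmas, $\Pc$ is the family of classes of a candidate set $\X\ni x$, with budgets $c$ of total $V$. Put
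\[
\psi_C(h)=\frac{d_C(h)+\phi_C(h)/\gamma}{c(C)} .
\]
For a positive integer $s$, an \emph{$s$-selection} is a vector $p\in[0,1]^\Pc$ with $\sum_Cp_C\le s$.

\begin{lemma}\label{lem:cert}
For every $s$, a message of $\tO(L+s)$ bits determines a set $\X'$, with $x\in\X'\subseteq\X$, for which some $s$-selection $p$ satisfies
\begin{equation}\label{eq:cert}
D_{\X'}(h)\le4\delta V\Big(1+\frac1s\sum_{C\in\Pc}p_C\psi_C(h)\Big)\qquad\text{for every }h\in\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
The family $\Pc$ stays fixed while the candidate set shrinks. Call a distribution $\nu$ \emph{quiet} if $\sum_Cp_C\E_\nu\psi_C\le s$ for every $s$-selection $p$. For quiet $\nu$, the family $\mathcal H=\{C:\E_\nu\psi_C>1\}$ has fewer than $s$ members, and $\sum_{C\in\mathcal H}\E_\nu\psi_C\le s$.

The sender first reveals the at most $s/\delta$ sets with $c(C)>\delta V/s$. Then, as long as some quiet $\nu$ has expected leak above $4\delta V$, she reveals its family $\mathcal H$ and applies Lemma \ref{lem:tie} to the members of $\Pc$ that are still unknown. This brings the expected leak of $\nu$ down to at most $\delta V$.

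We bound the number of iterations. Each current class is a union of members of $\Pc$, and we give it the sum of their budgets. Say that a class is \emph{absorbed} in an iteration if it becomes known, or becomes part of a class with at least twice its budget. When two classes are joined, at least one is absorbed. So every cell that stops contributing to the leak of $h$ is moved by $h$ into or out of an absorbed class. Let $A$ be the total budget of the absorbed classes. Summing over the members $C$ of $\Pc$ inside them,
\[
3\delta V\le2\sum_C\E_\nu d_C\le2\Big(A+\frac{\delta V}s\sum_{C\in\mathcal H}\E_\nu\psi_C\Big)\le2A+2\delta V .
\]
Thus $A\ge\delta V/2$. Budgets of classes lie in $[n^{-6},n^2]$, so each $C$ is in an absorbed class $O(\ln n)$ times. There are therefore $O(\ln n)$ iterations. Let $\X'$ be the final set.

Consider the bilinear payoff $\E_\nu[D_{\X'}-(4\delta V/s)\sum_Cp_C\psi_C]$. Given any $\nu$, choose $p$ to maximize $\sum_Cp_C\E_\nu\psi_C$, and write the maximum as $rs$. If $r\le1$, then $\nu$ is quiet and the payoff is at most $4\delta V$. If $r>1$, the distribution that follows $\nu$ with probability $1/r$, and otherwise gives $\id$, is quiet. Then $\E_\nu D_{\X'}\le4\delta Vr$ and the payoff is at most $0$. By the minimax theorem, one $p$ holds the payoff to at most $4\delta V$ for all $\nu$. Point masses give (\ref{eq:cert}). \qed
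\end{proof}

\subsection{Descriptions that state facts}

The receiver can keep the right side of (\ref{eq:cert}) small once he has the labels of a sample of the classes.

\begin{lemma}\label{lem:test}
There is $s=\tO(L)$, depending only on $n$, $L$ and $W$, with the following property. Suppose the receiver has an equivariant estimator $\hat g_0$ whose error $h_0$ respects $(\Pc,c)$. For every $s$-selection $p$, the labels of at most $2s$ classes give him an equivariant estimator whose error $h$ satisfies
\[
\E\Big[\mathbf 1_{\mathcal E}\sum_Cp_C\psi_C(h)\Big]\le36s
\]
for some event $\mathcal E$ of probability at least $1-n^{-8}$.
\end{lemma}

\begin{proof}
By equivariance we may take $g=\id$. Form $S\subseteq\Pc$ by including each $C$ independently with probability $p_C$. For a set $E$ with $|E|=|C|$, put
\[
G_C(E)=\frac1{c(C)}\Big(|E\setminus C|+\frac1\gamma\sum_{j\in E}f_{x(C)}(y(j))-\frac1\gamma\sum_{j\in C}f_{x(C)}(y(j))\Big).
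\]
Since $\psi_C(h)$ depends only on $h(C)$, we may also write $\psi_C(E)$. By (\ref{eq:sep}), $\E G_C(E)\ge\psi_C(E)$.

Apply Lemma \ref{lem:layers} with $\eta=\gamma/(30B)$. We claim that, for some $\kappa=\tO(1)$ and with probability at least $1-n^{-9}$ over $S$ and $y$,
\begin{equation}\label{eq:unif}
\sum_{C\in S}G_C(h(C))+\kappa\ell(h)\ge\frac16\sum_Cp_C\psi_C(h)\qquad\text{for every }h\in\Gamma .
\end{equation}

\smallskip\noindent\emph{One layer.}
Fix a layer $(J,(E_C))$ at scale $t$ and a number $z>0$. Let $\Psi$ and $G$ be the sums of $\psi_C(E_C)$ and of $G_C(E_C)$ over $C\in S\cap J$. The terms of $\Psi$ are independent and lie in $[0,6t/\gamma]$. So $\E e^{-\gamma\Psi/(6t)}\le e^{-\gamma\E\Psi/(12t)}$, and
\[
\Pr[\Psi<\tfrac12\E\Psi-z]\le e^{-\gamma z/(6t)} .
\]
Given $S$, the variable $G$ is a constant plus a sum of independent terms, one for each cell. A cell lies in at most two of the sets $E_C\triangle C$. Also $1/c(C)\le3t$, because $1\le|E_C\setminus C|\le3tc(C)$. So the term of cell $j$ is bounded in absolute value by a number $b_j$, where
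\[
\sum_jb_j^2\le\frac{4B^2}{\gamma^2}\sum_{C\in S\cap J}\frac{|E_C\setminus C|}{c(C)^2}\le\frac{12B^2t\Psi}{\gamma^2}.
\]
The conditional mean of $G$ is at least $\Psi$, and $(\Psi/2+z)^2\ge2\Psi z$. Hoeffding's inequality gives
\[
\Pr[G<\tfrac12\Psi-z]\le e^{-\gamma^2z/(12B^2t)} .
\]

\smallskip\noindent\emph{All layers.}
Put $\kappa_0=12B^2\gamma^{-2}(1+10\ln n)$. For each scale $t$ and each integer $u\ge1$, apply both bounds, with $z=\kappa_0tu$, to the at most $e^u$ layers of elements of price at most $ut$. The total failure probability is $O(n^{-10}\ln n)\le n^{-9}$. Assume that nothing fails.

Consider a nonempty layer of some $h$ at scale $t$. Then $\ell(h)\ge t$, so $u=\lceil\ell(h)/t\rceil$ gives $z\le2\kappa_0\ell(h)$. Exchanging one cell of $E$ changes $G_C(E)$ and $\psi_C(E)$ by at most $3B/(\gamma c(C))$. By the choice of $\eta$, replacing $E_C$ by $h(C)$ changes each of them by at most $\psi_C(E_C)/10$. Therefore
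\begin{align*}
\sum_{C\in S\cap J}G_C(h(C))&\ge0.4\Psi-z\ge0.2\,\E\Psi-1.4z\\
&\ge\frac16\sum_{C\in J}p_C\psi_C(h)-3\kappa_0\ell(h).
\end{align*}
Sets in no layer of $h$ contribute zero to both sides. Summing over the scales proves (\ref{eq:unif}), with $\kappa$ equal to $3\kappa_0$ times their number.

\smallskip\noindent\emph{The estimator.}
Take $s$ to be $\kappa$ times the bound on the weight of $\ell$ in Lemma \ref{lem:layers}, rounded up. By Markov's inequality, there is a fixed $S$ with $|S|\le2s$ for which (\ref{eq:unif}) holds with probability at least $1-n^{-8}$ over $y$. This is the event $\mathcal E$. The sender transmits $S$ and its labels. Define
\begin{align*}
R(g')&=\sum_{C\in S}\frac1{\gamma c(C)}\sum_{j\in g'(C)}f_{x(C)}(y(j)),\\
\rho(h)&=\sum_{C\in S}\frac{d_C(h)}{c(C)}+\kappa\ell(h).
\end{align*}
The receiver outputs a uniformly random minimizer of $R(g')+\rho(\hat g_0^{-1}g')$. This rule is equivariant. Compare its output $h$ with $\id$. Since $\rho$ is symmetric and subadditive,
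\[
R(h)-R(\id)+\rho(h)\le2\rho(h_0).
\]
The left side is the left side of (\ref{eq:unif}). So $\sum_Cp_C\psi_C(h)\le12\rho(h_0)$ on $\mathcal E$. Finally $\E\rho(h_0)\le|S|+s\le3s$. \qed
\end{proof}

Since (\ref{eq:unif}) holds for all $h$ at once, it does not matter that $\hat g_0$ was computed from the same view $y$.

\section{Minimum Communication Required}

\subsection{Resolving all references}

Say that a channel $W'$ is \emph{at least as good as} $W$ if $W$ is obtained by following $W'$ with another channel.

\begin{theorem}\label{thm:main}
Let $W$ be a fixed separating channel, and let $\Gamma$ be a nontrivial group of permutations of $n$ cells. There is an encoding of worlds by messages of $\tO(\ln|\Gamma|)$ bits with the following property. Let $x$ be any world, let $g$ be drawn from any prior on $\Gamma$, and let $y$ be produced by any finite channel $W'$ at least as good as $W$. From $y$ and the message, a receiver who knows the prior and $W'$ can compute a distribution whose expected total variation distance from the posterior of $g$ given $(x,y)$ is at most $2n^{-2}$.
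\end{theorem}

\begin{proof}
Suppose first that $W'=W$. The message consists of stages. After each stage, the parties share a candidate set $\X\ni x$, budgets on its classes with total $V$, and an equivariant estimator whose error respects the budgets. Initially $\X=\Sigma^\Omega$, each cell is a class with budget $1$, and the estimator is a uniformly random element of $\Gamma$. So $V=n$. We show how to halve $V$ with $\tO(L)$ bits, as long as $V>n^{-2}$.

\smallskip\noindent\emph{A new estimator.}
Take $s$ from Lemma \ref{lem:test}. Apply Lemma \ref{lem:cert} to obtain $\X'$ and $p$, and then apply Lemma \ref{lem:test} to $p$. The leak is always at most $n$. So the error distribution $\nu$ of the new estimator satisfies
\[
\E_\nu D_{\X'}\le148\,\delta V+n^{-7}.
\]

\smallskip\noindent\emph{New budgets.}
The sender knows $\nu$, but the receiver does not. Give each class $C$ of $\X'$ the provisional budget $c'(C)=n$, which $\nu$ respects. Repeat the following $\lceil6\log_2n\rceil$ times.

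The sender transmits $O(\ln n)$ maps from Lemma \ref{lem:point}, with accuracy $1/16$. By Hoeffding's inequality, she can choose them so that, for every $C$, the fraction with $\sigma(C)\notin C$ is within $1/8$ of $\E_\nu d_C/c'(C)$. Both parties halve $c'(C)$ if this fraction is at most $3/8$.

A budget is halved only if $\E_\nu d_C\le c'(C)/2$, so $\nu$ continues to respect the budgets. It is always halved if $\E_\nu d_C\le c'(C)/4$. At the end,
\[
n^{-6}\le c'(C)\le\max(4\E_\nu d_C,\,n^{-5}).
\]
The new total is at most $592\,\delta V+4n^{-7}+n^{-4}\le V/2$.

\smallskip\noindent\emph{The posterior.}
After $O(\ln n)$ stages, $V\le n^{-2}$. No stage required the sender to see $y$, so together they form one message of $\tO(L)$ bits. A receiver with a better channel $W'$ first degrades a copy of his view to $W$. In either case he obtains an estimate $\hat g$, and forms the list
\[
\mathcal L=\{g'\in\Gamma:g'(C)=\hat g(C)\text{ for every final class }C\}.
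\]
For every $g$, Markov's inequality gives $\Pr[g\notin\mathcal L]\le V\le n^{-2}$.

The likelihood of $g'$ is $\prod_iW'(y(g'(i))\mid x(i))$. The world is constant on each class, so the factor contributed by a class is the same for all $g'\in\mathcal L$. The remaining factors involve only known cells. The receiver multiplies these by his prior and normalizes on $\mathcal L$, with an arbitrary output if the sum is zero.

When $g\in\mathcal L$, his output is almost surely the true posterior conditioned on $\mathcal L$. Its distance from the true posterior is then the posterior mass outside $\mathcal L$. Given $y$, the list is independent of $g$, so the mean of this mass is $\Pr[g\notin\mathcal L]$. The expected distance is therefore at most $2n^{-2}$. \qed
\end{proof}

\subsection{Resolving a single reference}

\begin{theorem}\label{thm:lower}
Let $W$ flip each binary label with a fixed probability $\epsilon\in(0,1/2)$. Let $g$ be a uniformly random permutation of the $N$ nodes, and let $x$ be drawn from $G(N,p)$ with $p=\ln^2N/N$. A receiver who is given $x$ can recover $g$ with probability $1-o(1)$. A receiver who is given any message about $x$ of at most $N/\ln^7N$ bits finds $g(1)$ with probability $o(1)$.
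\end{theorem}

\begin{proof}
A permutation $\pi$ that moves $m$ nodes moves at least $m(N-2)/2$ cells. These contain at least $m(N-2)/6$ disjoint pairs $\{i,\pi(i)\}$, and the labels in each pair differ independently with probability $2p(1-p)$. Put $\theta=2\sqrt{\epsilon(1-\epsilon)}<1$. By the Bhattacharyya bound, maximum likelihood decoding fails with probability at most
\[
\sum_{m\ge2}N^m\exp\big(-p(1-p)(1-\theta)m(N-2)/3\big)=o(1).
\]

For the second claim, fix any randomness used by the parties. Put $b=N/\ln^7N$, $z=\lceil N/\ln^6N\rceil$, $\Delta=2\ln^2N$ and $\mu=np^2\le\ln^4N$. Call a graph typical if it has $np(1\pm N^{-1/3})$ edges, its degrees are at most $\Delta$, and every set of $u\le2z$ nodes spans at most $6u$ edges. The first two conditions hold with probability $1-o(1)$ by Chernoff bounds. The third fails with probability at most
\[
\sum_{u\le2z}(eN/u)^u(eup/12)^{6u}\le\sum_{u\le2z}(u/N)^{2u}=o(1),
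\]
since $up\le\sqrt{u/N}$ in this range. Sort the typical graphs into bins by their message. Bins of probability below $2^{-b}/N$ have total probability $o(1)$. Fix any other bin.

Let $P_w$ be the law of $y$ given this bin and $g(1)=w$. Let $Q$ be the law of $G(N,q)$, where $q=\epsilon+(1-2\epsilon)p$. We show that $\chi^2(P_w\|Q)=o(1)$, uniformly in $w$ and the bin. The probability of success is then at most $N^{-1}\sum_wQ(\text{output}=w)+o(1)=o(1)$.

Draw $x$ and $x''$ independently from the bin. Obtain $x'$ from $x''$ by a uniformly random permutation that fixes node $1$. With $a=(1-2\epsilon)^2/(q(1-q))$,
\[
1+\chi^2(P_w\|Q)=\E\prod_i\big(1+a(x(i)-p)(x'(i)-p)\big).
\]
Let $X$ be the number of common edges of $x$ and $x'$, and define $r$ by $1+r=(1+a)e^{2ap}$. By the bound on the numbers of edges, the product is at most $(1+r)^Xe^{-r\mu+o(1)}$. It remains to show that $\E(1+r)^X\le e^{r\mu+o(1)}$.

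Without the conditioning on the bin, $X$ is binomial with mean $\mu$. So the event $X\ge z$ contributes at most $(N2^b)^2e^{-z+e(1+r)\mu}=o(1)$.

On the event $X<z$, expand $(1+r)^X$ as the sum of $r^{|H|}$ over the sets $H$ of common edges. Fix $x$ and $x''$, and split $H$ into connected components. Averaging over the permutation bounds the contribution by
\[
\exp\Big(\sum_Fr^{|F|}\hom(F)\,(N-2z)^{-v(F)}\Big).
\]
Here $F$ ranges over the connected subgraphs of $x$ with between $2$ and $2z$ nodes, $|F|$ counts its edges, and $v(F)$ counts its nodes other than $1$. The number $\hom(F)$ counts homomorphisms to $x''$ that fix node $1$ if $F$ contains it.

Single edges that avoid node $1$ contribute at most $2r|x||x''|/(N-2z)^2=r\mu+o(1)$ to the exponent. For the rest, a given node lies in at most $(e\Delta)^{u-1}$ connected sets of $u$ nodes. On each such set, $r^{|F|}$ sums to at most $(1+r)^{6u}$. Also $\hom(F)\le N\Delta^{u-1}$, and the factor $N$ is absent if $F$ contains node $1$. So, for a constant $A$, the other terms add up to at most
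\[
\sum_{u\ge3}N^2(A\Delta^2/N)^u+\sum_{u\ge2}(A\Delta^2/N)^{u-1}=o(1).
\]
This gives the required bound. \qed
\end{proof}

\subsection{Discussion}

\begin{enumerate}
\item The receiver learns very little of the graph. He ends with the labels of some cells and a partition of the others into constant classes. With high probability he locates every class exactly in his own view. The labels that he was never told then have no bearing on the odds between the renamings that remain.

\item The sender needs only a lower bound on the quality of the receiver's view. Additional shared names, ambiguous names and context all enter through the prior, which she need not know. One published message can therefore serve receivers with different knowledge, as in the broadcast setting raised in \cite{gg}.

\item We have not optimized the exponent of the logarithm, and both parties use exhaustive search. We do not know whether the theorem holds for channels that are not separating. It does not address views that cover different sets of entities.
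\end{enumerate}

\subsection{Communication overhead}

Suppose that $U\ge2$ of the $N$ names are not shared. Then $L\le U\ln N$, so the message of Theorem \ref{thm:main} costs $(\log N)^{O(1)}$ bits per unshared name. The same holds for relations of any fixed arity, since $\ln n=O(\ln N)$.

After this message, the sender refers to entities by her own names, at $\lceil\log_2N\rceil$ bits each. The receiver picks the most probable referent under the distribution he has computed. His probability of success is within $4n^{-2}$ of the best possible given $x$ and $y$. No other protocol, however long or interactive, can beat that benchmark. Averaged over the unshared names, the overhead is thus polylogarithmic for every world, whatever its entropy. By Theorem \ref{thm:lower}, when no names are shared, the worst-case total cannot be reduced by more than logarithmic factors even if only one entity is ever mentioned.

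\end{document}
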